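# Limits of Preprocessing for Bayesian Networks with Few Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether polynomial-time preprocessing can reduce a Bayesian inference problem to a size that is polynomial in the number of nodes. We consider Boolean networks of maximum degree three, where only the numbers need to be shortened. Deciding whether a marginal probability exceeds a given rational admits no such reduction, not even a randomized one, unless PP ⊆ AM and the Polynomial Hierarchy collapses. It does admit a polynomial Turing kernel. Deciding whether a marginal probability equals a given rational admits a randomized polynomial compression, but no deterministic one unless NP = PP. The same results hold for networks of maximum degree three parameterized by loop cutset size, although deciding positivity has a polynomial kernel in that setting. The main lower bound uses a hypothetical kernel to run the sum-check protocol in a constant number of rounds.

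*Keywords:* Kernelization, Bayesian Networks, Weight Reduction, Interactive Proofs, Computational Complexity.

## 1 Introduction

A Bayesian network consists of a graph and of tables of probabilities. Preprocessing rules usually simplify the graph, for instance by eliminating nodes of small degree. Such steps tend to lengthen the numbers in the remaining tables, so a guarantee on the size of the reduced instance has to account for both parts.

Guarantees of this kind are studied under the name of *kernelization*. A polynomial kernel is an equivalent instance that is computed in polynomial time and has size polynomial in a chosen parameter. Szeider (2011) showed that several fixed-parameter tractable problems of AI have no polynomial kernels unless NP ⊆ coNP/poly; see also Gaspers and Szeider (2014). One of these problems asks whether a node of a Bayesian network is true with positive probability, with the size of a loop cutset as the parameter. Szeider proposed Turing kernels, which may produce many small instances, as a possible way around such bounds.

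That lower bound is caused by the graph: a few cutset nodes are attached to a very large network. In this paper we determine what happens when this cause is removed. We bound the degree by three and take the *total number of nodes* as the parameter. Positivity then has a trivial kernel, but quantitative questions depend on the numbers. The following is known about shortening numbers.

- The theorem of Frank and Tardos (1987) shortens the coefficients of linear inequalities. It yields polynomial kernels for many weighted problems (Etscheid et al., 2017), including some with non-additive objectives (Bentert et al., 2023).
- Linear equations can also be shortened by reduction modulo a random prime (Harnik and Naor, 2010).
- Weights can increase the degree of the best polynomial kernel, unless NP ⊆ coNP/poly (Jansen, Roy, and Włodarczyk, 2021).
- Lokshtanov et al. (2024) conditionally exclude polynomial compressions for counting problems by packing many counts into one. There the whole count must be recovered, and the graph grows with the number of packed instances.

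We show that the numbers alone can prevent a polynomial kernel, even when only a yes/no answer has to be preserved.

**Results.** For Boolean networks of maximum degree three, parameterized by the number $n$ of nodes, we obtain the following classification.

| Question | Deterministic polynomial compression | Randomized polynomial compression | Polynomially many small threshold queries |
|---|---|---|---|
| $\Pr(v=1)>0$ | yes | yes | yes |
| $\Pr(v=1)=q$ | no, unless NP = PP | yes | yes |
| $\Pr(v=1)>q$ | no, unless NP = PP | no, unless PP ⊆ AM | yes |

The main result is the randomized lower bound in the last row (Theorem 3). It applies to every parameter that is polynomially bounded in $n$, and hence to any combination of the usual structural parameters. Both assumptions in the table follow from NP ⊄ coNP/poly. With $b$-bit numbers the input has $O(n(b+\log n))$ bits, and our lower bounds exclude size $n^{O(1)}b^{1-\varepsilon}$ for every $\varepsilon>0$.

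A variant of the equality problem has a randomized polynomial kernel in the strict sense, and no deterministic one unless NP = PP (Theorems 4 and 5). This variant is not known to be in NP.

The table remains valid for networks of maximum degree three parameterized by loop cutset size (Theorem 7). The lower bounds then hold even if all table entries are $0$, $1/2$ or $1$ and $q=1/2$. Thus Szeider's theorem does not extend to degree three at threshold $0$, but it does at threshold $1/2$.

Super-polynomial kernel lower bounds usually compose many instances into one (Bodlaender et al., 2009; Fortnow and Santhanam, 2011; Drucker, 2015). Our main proof proceeds differently. A short kernel can react to changes of the threshold at all scales only around a sparse set of values, and the true probability belongs to this set. We require the prover in the sum-check protocol of Lund et al. (1992) to keep its claims in such sets. A geometric argument shows that the verifier can then announce all its challenges in advance.

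## 2 Formal Background

A *compression* of a decision problem consists of a polynomial-time algorithm $K$ and an arbitrary set $Y$ of strings such that $x$ is a yes-instance if and only if $K(x)\in Y$. In a *randomized* compression, this equivalence holds with probability at least $2/3$ for each $x$. The *size* is a bound on $|K(x)|$ that holds for all random choices. A compression is *polynomial* if its size is polynomial in the parameter. It is a *kernel* if $Y$ is the problem itself. A *polynomial Turing kernel* decides the problem in polynomial time, using oracle queries to the same problem whose size is polynomial in the parameter.

A *network* $B$ is a Bayesian network with values in $\{0,1\}$ and a distinguished node $v$. Its graph is directed and acyclic, and each node has a table giving its probability of being $1$ for each instantiation of its parents. Throughout, **every node has at most three incident arcs**, and entries are fractions written in binary. We write $\Pr(B)$ for $\Pr(v=1)$. We denote by $n$ the number of nodes and by $b$ the largest bit length of a numerator or denominator in an instance.

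A *coin of bias* $\theta$ is a node without parents that is $1$ with probability $\theta$. A Boolean circuit whose inputs are independent coins can be written as a network with linearly many nodes. Gates have at most two parents and one child, coins have at most one child, and trees of copy nodes provide the fan-out. We call the result a *circuit network*. An instance is *dyadic* if all its denominators are powers of two.

AM is the class of languages with constant-round interactive proofs. Neither the constant nor the use of private coins affects this class (Goldwasser and Sipser, 1986; Babai and Moran, 1988). We have coNP ⊆ PP and NP ⊆ AM ⊆ NP/poly. Hence PP ⊆ AM implies NP ⊆ coNP/poly. It also collapses the Polynomial Hierarchy to its second level (Boppana, Håstad, and Zachos, 1987).

## 3 Tools for Kernel Lower Bounds

We use two known results. Let $\Delta$ denote statistical (total variation) distance. The first result says that the problem Statistical Difference has a constant-round proof; the version for lists follows by error reduction.

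**Theorem 1** (Sahai and Vadhan, 2003). *There is a constant-round interactive proof that takes a list of pairs of distributions, given by sampling circuits, and behaves as follows. If every pair has distance greater than $2/3$, the honest prover is accepted with probability at least $0.99$. If some pair has distance less than $1/3$, every prover is accepted with probability at most $0.01$.*

Let PERM be the set of pairs $(G,M)$ such that the bipartite graph $G$ has exactly $M$ perfect matchings. Equivalently, $M$ is the permanent of a given $0/1$ matrix.

**Theorem 2** (consequence of Valiant, 1979). *If* PERM ∈ NP, *then* NP = PP. *If* PERM ∈ AM, *then* PP ⊆ AM.

Indeed, every language in PP is decidable in polynomial time with an oracle for the permanent. A prover can list all the oracle answers and then prove them in parallel.

We now develop two lemmas. Let $K$ be a randomized compression for the question whether $\Pr(B)>q$. By concatenating a constant number of runs and letting $Y$ take the majority, we may assume that its error is at most $1/10$.

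Fix positive integers $\ell,s,m$, and put

$$w=288\ell,\qquad \gamma=8^{-sw},\qquad N=\frac1{64\gamma},\qquad \Lambda=\Big\{0,\frac1N,\dots,\frac{N-1}N\Big\}.$$

We assume $m\ge 3sw$. In this section we only consider networks $B$ with the following property:

$$|K(B,q)|<\ell\quad\text{for all multiples $q$ of $8^{-m}$ in $[-1,3)$.}\tag{1}$$

For $0\le i\le m$, a *cell of level $i$* is an interval $[j8^{-i},(j+1)8^{-i})\subseteq[-1,3)$ with $j$ an integer. For a cell $C$, let $D_B(C)$ be the distribution of $K(B,q)$ when $q$ is a uniformly random multiple of $8^{-m}$ in $C$.

A cell is *sharp* for $B$ if its left and right neighbors $C^-,C^+$ of the same level satisfy $\Delta(D_B(C^-),D_B(C^+))\ge 1/3$. A number in $[0,1]$ is *plausible* for $B$ if the cells of levels $1,\dots,m$ that contain it are all sharp.

The true value is plausible, with room to spare. If $\Pr(B)\in C$, then every threshold in $C^-$ gives a yes-instance and every threshold in $C^+$ gives a no-instance. Therefore

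$$\Delta(D_B(C^-),D_B(C^+))\ge 4/5.\tag{2}$$

The first lemma shows that plausible numbers are sparse inside every cell. It adapts the information argument for the greater-than problem in communication complexity (see Miltersen et al., 1998). The combination of Pinsker's inequality with Statistical Difference in compression lower bounds is due to Drucker (2015); see also Dell (2016).

**Lemma 1.** *Let $C\subseteq[0,2)$ be a cell of level $i\le m-sw$. At most a $2^{-s}$ fraction of its subcells of level $i+sw$ contain a number that is plausible for $B$.*

*Proof.* It suffices to show that at most half of the subcells of level $i+w$ contain a plausible number, since we can then repeat the argument inside each of these.

Let $H_j$ be the average entropy of $D_B(C')$ over the subcells $C'$ of $C$ of level $j$. By (1) we have $0\le H_j\le\ell$. So some $j$ with $i\le j<i+w$ satisfies $H_j-H_{j+1}\le 1/288$.

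For a subcell $C'$ of level $j+1$, let $\delta(C')$ be the distance between its distribution and that of its parent cell. The distribution of a parent is the average of those of its eight children. Hence $H_j-H_{j+1}$ is the average Kullback–Leibler divergence of a child from its parent. By Pinsker's inequality and convexity, the average $\bar\delta$ of the numbers $\delta(C')$ satisfies $2\bar\delta^{\,2}\le1/288$. Thus $\bar\delta\le1/24$.

A quarter of the subcells of level $j+1$ are first or last children. Any other subcell has two neighbors with the same parent, and if it is sharp, their $\delta$-values sum to at least $1/3$. Each cell is a neighbor of at most two cells, so these sharp subcells form a fraction of at most $6\bar\delta\le1/4$. In total, at most half of the subcells of level $j+1$ are sharp. Every plausible number in $C$ lies in one of them. ∎

A *pencil* is a family $(B_T)_{T\in\Lambda}$ of networks such that $\Pr(B_T)=g(T)$ for an affine function $g:[0,1]\to[0,1]$. An affine function $h:[0,1]\to[0,1]$ is *admissible* for the pencil if $h(T)$ is plausible for $B_T$ for at least half of all $T\in\Lambda$. Let $\|\cdot\|$ be the maximum norm on $[0,1]$. A point $r\in\Lambda$ is *bad* for the pencil if some admissible $h$ satisfies

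$$\|h-g\|\ge 8^{-m}/\gamma\qquad\text{and}\qquad |h(r)-g(r)|<\gamma\,\|h-g\|.$$

So a bad point is one where a false but admissible line almost meets the true line. The false line may depend on the point. The proof of the next lemma follows the second-moment argument of Córdoba (1977) for Kakeya sets in the plane.

**Lemma 2.** *For every pencil, the fraction of bad points in $\Lambda$ is at most $10^4m^22^{-s}$.*

*Proof.* For each bad $r$ choose a witness $h_r$ and put $e_r=h_r-g$. There is an $i\in\{0,\dots,m-sw\}$ with $8^{-i-1}<\|e_r\|\le8^{-i}$. Fix $i$, let $\eta=8^{-i}$, and let $E$ be the set of bad points that belong to this $i$. For $r\in E$ we have $|e_r(r)|<\gamma\eta$. The slope of $e_r$ has absolute value at least $(1-\gamma)\|e_r\|\ge\eta/16$.

We first show that two witnesses are seldom close. Take $r,r'\in E$ with $|r-r'|=u/N$ and $u\ge1$, and let $\psi=h_{r'}-h_r=e_{r'}-e_r$. Then

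$$|\psi(r)|\ge\frac{\eta}{16}\cdot\frac uN-2\gamma\eta=(4u-2)\gamma\eta\ge2u\gamma\eta.$$

If $|\psi(T)|\le\gamma\eta$ for some $T\in[0,1]$, then the slope of $\psi$ has absolute value at least $u\gamma\eta$. Hence all such $T$ lie in an interval of length $2/u$, and

$$\big|\{T\in\Lambda:|h_{r'}(T)-h_r(T)|\le\gamma\eta\}\big|\le 2N/u+1\le3N/u.\tag{3}$$

A *box* is a pair $(T,C)$, where $T\in\Lambda$ and $C$ is a cell of level $i+sw$ containing a number that is plausible for $B_T$ and within distance $\eta$ of $g(T)$. The interval $[g(T)-\eta,g(T)+\eta]$ meets at most three cells of level $i$, and each has $64N$ subcells of level $i+sw$. By Lemma 1 there are at most $192\cdot2^{-s}N^2$ boxes.

For a box, let $a(T,C)$ be the number of $r\in E$ with $h_r(T)\in C$. Admissibility gives $\sum a(T,C)\ge|E|N/2$. Cells of level $i+sw$ have length $\gamma\eta$, so (3) gives

$$\sum a(T,C)^2\le|E|\Big(N+2\sum_{u=1}^{N-1}\frac{3N}u\Big)\le|E|\,N\,(7+6\ln N).$$

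By the Cauchy–Schwarz inequality,

$$\frac{|E|^2N^2}{4}\le192\cdot2^{-s}N^2\cdot|E|\,N\,(7+6\ln N).$$

Since $\ln N\le3sw\le m$, we obtain $|E|/N\le768\cdot13\,m\,2^{-s}$. Summing over the at most $m$ values of $i$ proves the lemma. ∎

## 4 Threshold Inference

The usual decision version of Bayesian inference compares a probability with a threshold. The case $q=0$ is the problem **Positive-BN-Inference** studied by Szeider (2011).

> **Threshold-BN-Inference**(nodes)
>
> *Instance:* A network $B$ with $n$ nodes and a rational number $q$.
>
> *Parameter:* The integer $n$.
>
> *Question:* Is $\Pr(B)>q$?

Summing over the $2^n$ instantiations shows that the problem is fixed-parameter tractable. Thresholds outside $[0,1]$ give trivial instances and are allowed only for convenience.

**Theorem 3.** *Let $c\ge0$ and $0<\varepsilon\le1$. Unless* PP ⊆ AM, **Threshold-BN-Inference** *has no randomized compression of size $O(n^cb^{1-\varepsilon})$, even on dyadic instances with circuit networks. In particular, under this assumption it has no randomized polynomial kernel in the number of nodes.*

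*Proof.* Let $K$ be such a compression, with error at most $1/10$. By Theorem 2 it suffices to give a constant-round proof for PERM. Let $(G,M)$ be the input, and let $1,\dots,d$ be the edges of $G$. We may assume that $G$ has no isolated vertices, that $0\le M\le2^d$, and that $d$ is larger than a suitable constant.

*The networks.* Give each edge $i$ two bits $y_i$ and $z_i$. Consider a circuit of size $O(d)$ that accepts if and only if

- every left vertex has exactly one incident edge $i$ with $y_i=1$, and
- every right vertex has exactly one incident edge $i$ with $z_i=1$.

For $0\le j\le d$ and $\rho=(\alpha_1,\beta_1,\dots,\alpha_j,\beta_j)\in[0,1]^{2j}$ we define a circuit network $B(\rho)$. For $i\le j$, the bits $y_i$ and $z_i$ are independent coins of biases $\alpha_i$ and $\beta_i$. For $i>j$, they are copies of one fair coin. The function $f(\rho)=\Pr(B(\rho))$ has the following properties.

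(a) For the empty sequence, $f$ equals $2^{-d}$ times the number of perfect matchings.

(b) For $j<d$ we have $f(\rho)=\frac12\big(f(\rho,0,0)+f(\rho,1,1)\big)$.

(c) The function $f$ is affine in each coordinate.

(d) For $j=d$, the value $f(\rho)$ can be computed in polynomial time, because the conditions at different vertices are then independent.

*The parameters.* Fix an integer $a$ with $a\varepsilon>c+2$. In the notation of Section 3, put

$$\ell=d^a,\qquad s=d,\qquad m=(2d+1)sw.$$

Then $m=O(d^{a+2})$ and $8^{-m}/\gamma=\gamma^{2d}$. We only use biases from $\Lambda\cup\{1\}$, so our instances have $n=O(d)$ and $b=O(m)$. Their compressed size is $O(d^{\,c+(a+2)(1-\varepsilon)})=o(\ell)$. Thus for large $d$, condition (1) holds, $\gamma\le2^{-d}$, and

$$3d\cdot10^4m^22^{-s}\le1/10.\tag{4}$$

*The protocol.*

1. The verifier sends independent uniform points $\alpha_1,\beta_1,\dots,\alpha_d,\beta_d\in\Lambda$. Let $\rho_j$ consist of the first $j$ pairs.

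2. For $j=1,\dots,d$, the prover sends a function $h_j(S,T)$ that is affine in each variable. It is specified by its four values on $\{0,1\}^2$, which must be multiples of $2^{-d}N^{-2d}$ in $[0,1]$. The verifier puts $c_0=2^{-d}M$ and $c_j=h_j(\alpha_j,\beta_j)$, and checks that
$$c_{j-1}=\tfrac12\big(h_j(0,0)+h_j(1,1)\big)\quad(1\le j\le d),\qquad c_d=f(\rho_d).$$

3. Each $j$ determines three pencils, each with a claimed line:
$$\begin{array}{lll}B(\rho_{j-1},T,0)&\text{with}&h_j(T,0),\\ B(\rho_{j-1},T,1)&\text{with}&h_j(T,1),\\ B(\rho_{j-1},\alpha_j,T)&\text{with}&h_j(\alpha_j,T).\end{array}$$
The verifier sends four new independent uniform points $T\in\Lambda$. For each pencil, each of these points and each level $1,\dots,m$, it takes the cell containing the claimed value and forms sampling circuits for the distributions of its two neighbors. The parties run the protocol of Theorem 1 on the list of all these pairs.

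The number of rounds is constant, and the verifier runs in polynomial time.

*Completeness.* If $M$ is correct, the prover sends $h_j(S,T)=f(\rho_{j-1},S,T)$. The checks of step 2 succeed by (a)–(c). By (2), all pairs in step 3 have distance at least $4/5$. The verifier accepts with probability at least $0.99$.

*Soundness.* Let $M$ be incorrect. The first two pencils for $j$ depend only on $\rho_{j-1}$, and the third depends only on $\rho_{j-1}$ and $\alpha_j$. None depends on a message of the prover. By Lemma 2 and (4), with probability at least $9/10$ no $\alpha_j$ is bad for either of its two pencils and no $\beta_j$ is bad for its pencil. Fix such challenges and any message that passes step 2.

We claim that one of the $3d$ lines is not admissible. Suppose that all of them are. We show by induction that

$$|c_j-f(\rho_j)|\ge\gamma^{2j+1}\qquad(0\le j\le d).$$

For $j=0$ the error is at least $2^{-d}\ge\gamma$. Assume the bound for $j-1$. By (b) and step 2, some $\sigma\in\{0,1\}$ satisfies

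$$|h_j(\sigma,\sigma)-f(\rho_{j-1},\sigma,\sigma)|\ge\gamma^{2j-1}.$$

So the line $h_j(T,\sigma)$ differs from the true line by at least $\gamma^{2j-1}\ge\gamma^{2d}$ in norm. As $\alpha_j$ is not bad,

$$|h_j(\alpha_j,\sigma)-f(\rho_{j-1},\alpha_j,\sigma)|\ge\gamma^{2j}.$$

So the line $h_j(\alpha_j,T)$ differs from the true line by at least $\gamma^{2j}\ge\gamma^{2d}$ in norm. As $\beta_j$ is not bad, the bound for $j$ follows. For $j=d$ it contradicts the last check of step 2, which proves the claim.

An inadmissible line has implausible values at more than half of the points of $\Lambda$. With probability at least $15/16$, one of the four points is among them, and then the list contains a pair of distance less than $1/3$. Altogether, the verifier accepts with probability at most $1/10+1/16+1/100<1/3$. ∎

## 5 Exact Inference

We turn to the task of checking a proposed value. **Exact-BN-Inference** has the same instances as the threshold problem and asks whether $\Pr(B)=q$. It is the case $X=\emptyset$ of the following problem.

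> **Exact-BN-Explanation**(nodes)
>
> *Instance:* A network with $n$ nodes and distinguished node $v$, a set $X$ of nodes, and a rational number $q$.
>
> *Parameter:* The integer $n$.
>
> *Question:* Is there an instantiation $x$ of $X$ with $\Pr(X=x,\,v=1)=q$?

Our lower bound uses the covering argument of Fortnow and Santhanam (2011). Part of the composed instance is guessed, as in the co-nondeterministic compositions of Kratsch (2014). Packing many evaluations into one is familiar from enumerative counting (Cai and Hemachandra, 1991) and batch evaluation (Williams, 2016). We avoid advice by means of self-reducibility, which Fomin and Golovach (2026) use for the same purpose in OR- and AND-compositions.

**Theorem 4.** *Let $c\ge0$ and $0<\varepsilon\le1$. Unless* NP = PP, *neither* **Exact-BN-Inference** *nor* **Threshold-BN-Inference** *has a deterministic compression of size $O(n^cb^{1-\varepsilon})$, even on dyadic instances with circuit networks.*

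*Proof.* Let $K$ be such a compression for the exact problem. We construct polynomial-size certificates for the permanent of an $r\times r$ matrix over $\{0,1\}$, for large $r$. The result then follows from Theorem 2.

Call a $j\times j$ matrix with $1\le j\le r$ *small* if its entries are integers in $[0,2^r)$. Its permanent is less than $2^{2r^2}$. Fix an integer $a$ with $a\varepsilon>2c+3$, and put $t=r^a$ and $\lambda=3r^2t$. For $1\le i\le t$, let $p_i$ be the least power of the $i$th prime that exceeds $2^{2r^2}$. For large $r$ we have $p_1\cdots p_t\le2^\lambda$.

For a tuple $\mathbf A=(A_1,\dots,A_t)$ of small $j\times j$ matrices, let $W(\mathbf A)$ be the integer matrix with entries in $[0,p_1\cdots p_t)$ that is congruent to $A_i$ modulo $p_i$ for all $i$. Then

$$\operatorname{per}A_i=\operatorname{per}W(\mathbf A)\bmod p_i.\tag{5}$$

We build a circuit network with two coins for each matrix position $e$: a fair coin and a coin of bias $2^{-\lambda}W(\mathbf A)_e$. The circuit accepts if the fair coins form a permutation matrix and the second coin is $1$ at every selected position. This happens with probability $2^{-j^2-\lambda j}\operatorname{per}W(\mathbf A)$.

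Hence, for an integer $0\le Q\le2^{2\lambda r}$, the statement $\operatorname{per}W(\mathbf A)=Q$ is expressed by a dyadic instance $I(\mathbf A,Q)$ with $n=O(r^2)$ and $b=O(tr^3)$. The true permanent lies in this range. By the choice of $a$, the compressed instance has fewer than $t$ bits. Put

$$\kappa(\mathbf A)=K\big(I(\mathbf A,\operatorname{per}W(\mathbf A))\big).$$

For each $j$ we choose at most $r^3+1$ tuples, called *anchors*, such that every small $j\times j$ matrix occurs in a tuple with the same $\kappa$-value as an anchor. To do so, let $U$ be the set of matrices not yet covered; initially $|U|\le2^{r^3}$. Some value of $\kappa$ is taken by at least $(|U|/2)^t$ tuples from $U^t$. These tuples contain at least $|U|/2$ different matrices. Making one of the tuples an anchor therefore at least halves $U$.

The certificate lists the anchors. The verifier determines $\operatorname{per}W(\mathbf Z)$ for all anchors $\mathbf Z$ in order of increasing dimension. Dimension $1$ is immediate. Once the values for dimension $j$ are known, it can use the following two rules.

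1. To obtain the permanent of a small $j\times j$ matrix $A$, it reads from the certificate a tuple $\mathbf A$ containing $A$, an integer $Q$, and an anchor $\mathbf Z$ of dimension $j$. It checks that $K(I(\mathbf A,Q))=\kappa(\mathbf Z)$. The right side is the compression of a yes-instance, so $Q=\operatorname{per}W(\mathbf A)$. Now (5) gives $\operatorname{per}A$.

2. For an anchor $\mathbf Z$ of dimension $j+1$, it expands $\operatorname{per}W(\mathbf Z)$ along the first row. It reduces each of the $j+1$ minors modulo each of the first $2\lambda r$ primes. These primes are less than $2^r$, so the reduced matrices are small and rule 1 gives their permanents. The Chinese Remainder Theorem then gives the permanents of the minors, which are less than $2^{2\lambda r}$.

A last use of rule 1 gives the permanent of the input matrix. Both rules are sound for every certificate, and by the choice of the anchors some certificate passes all checks. Rule 1 is used polynomially often. Thus PERM ∈ NP.

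For the threshold problem, replace $K(I(\mathbf A,Q))$ by the pair of compressions of the statements $\operatorname{per}W(\mathbf A)>Q-1$ and $\operatorname{per}W(\mathbf A)>Q$. This pair determines whether the permanent equals $Q$, so the same proof applies. ∎

For the exact problem, Theorem 4 cannot be extended to randomized preprocessing. The reason is the classical technique of fingerprinting by a random prime.

**Theorem 5.** **Exact-BN-Explanation**(nodes) *has a randomized polynomial kernel, and* **Exact-BN-Inference** *has a randomized compression of size $O(n^2)$. Neither errs on yes-instances.*

*Proof.* We may assume $0\le q\le1$. If $b\ge2^n$, we solve the instance by enumeration in polynomial time. So let $b<2^n$.

Let $D$ be the product of the denominators of $q$ and of the at most $8n$ table entries. Then $D^n\le2^L$, where $L=9n^2b$. For a complete instantiation $z$, the number $\omega(z)=D^n\Pr(z)$ is a product of $n$ integers of the form $D\theta$ or $D(1-\theta)$, with $\theta$ a table entry. Let $Z(x)$ be the sum of $\omega(z)$ over all $z$ that extend $x$ and have $v=1$. The question is whether $Z(x)=Q$ for some $x$, where $Q=D^nq$.

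A nonzero difference $Z(x)-Q$ has at most $L$ prime divisors. So at most $2^nL\le9n^24^n$ primes divide any of the nonzero differences. Choose a uniformly random prime $p<2^{Cn}$ for a sufficiently large constant $C$. With probability at least $5/6$, it divides none of them. Sampling and primality testing find such a random prime in polynomial time with probability at least $5/6$; on failure we output a fixed yes-instance.

It remains to decide whether $Z(x)\equiv Q\pmod p$ for some $x$. This depends only on the graph, $v$, $X$, $p$, and $O(n)$ residues modulo $p$. These data have $O(n^2)$ bits and form the compression.

For the kernel, let $\bar Q=Q\bmod p$. Let $\bar\omega(z)=\omega(z)\bmod p$ if $z$ has $v=1$, and let $\bar\omega(z)=0$ otherwise. Let $S(x)$ be the sum of $\bar\omega(z)$ over all $z$ extending $x$. The congruence holds for $x$ if and only if $S(x)=\bar Q+kp$ for some integer $0\le k<2^n$.

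Take fair coins for the bits of $x$, of $k$, of $z$, of a $Cn$-bit number $u$, and for one more bit $\sigma$. A circuit of size polynomial in $n$ accepts in the following two cases:

- $\sigma=0$, the instantiation $z$ extends $x$, and $u<\bar\omega(z)$;
- $\sigma=1$ and the concatenation of $z$ and $u$, read as a number, is at least $\bar Q+kp$.

For fixed $x$ and $k$, it accepts $S(x)+2^{n+Cn}-\bar Q-kp$ triples $(\sigma,z,u)$. This is exactly half of all triples if and only if $S(x)=\bar Q+kp$. We output the circuit network, the coins for $x$ and $k$ as the new set $X'$, and $q'=2^{-|X|-n-1}$. ∎

Consequently, unless NP = PP, **Exact-BN-Explanation**(nodes) has a randomized polynomial kernel but no deterministic polynomial compression into any language.

## 6 Turing Kernels

The lower bound for the threshold problem does not extend to preprocessing that may produce many small instances. Modular arithmetic gives such a procedure, and it leaves the graph unchanged.

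**Theorem 6.** *Given a network $B$, one can construct in polynomial time $O(n^2b)$ networks on the same graph, with entries of $O(\log(nb+1))$ bits, from whose probabilities $\Pr(B)$ can be computed in polynomial time. Moreover,* **Threshold-BN-Inference**(nodes) *has a Turing kernel with queries of $O(n^2)$ bits.*

*Proof.* Let $D$ be the product of the denominators of the entries, so that $D^n\le2^L$ for $L=9n^2b$. Among the first $2L+1$ primes, choose $L+1$ that do not divide $D$.

For each chosen prime $p$, every entry $\theta$ has a residue $\bar\theta\in\{0,\dots,p-1\}$. Let $B_p$ arise from $B$ by replacing $\theta$ with $\bar\theta/(p+1)$, which is congruent to $\theta$ modulo $p$. The probability of a network is an integer polynomial in its entries. Hence $\Pr(B_p)\equiv\Pr(B)\pmod p$. The Chinese Remainder Theorem recovers the integer $D^n\Pr(B)\in[0,2^L]$.

For the Turing kernel we may again assume $b<2^n$, so each $p$ has $O(n)$ bits. The value $\Pr(B_p)$ is a multiple of $(p+1)^{-n}$. Binary search finds it with threshold queries of $O(n^2)$ bits. ∎

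Since the procedure computes $\Pr(B)$, it also decides the exact problem. If queries may ask for the binary digits of $(p+1)^n\Pr(B_p)$, then all of them can be asked at once.

## 7 Loop Cutsets

Following Szeider (2011), a *loop cutset* is a set of nodes whose deletion leaves no undirected cycle. We now assume that a loop cutset of size $k$ is given and take $k$ as the parameter. The maximum degree is still three.

**Theorem 7.** *For networks of maximum degree three parameterized by loop cutset size, the following hold.*

1. **Positive-BN-Inference** *has a polynomial kernel,* **Exact-BN-Inference** *has a randomized polynomial compression, and* **Threshold-BN-Inference** *has a polynomial Turing kernel.*
2. **Exact-BN-Inference** *and* **Threshold-BN-Inference** *have no deterministic polynomial compression unless* NP = PP. *The latter has no randomized polynomial compression unless* PP ⊆ AM. *These bounds hold even if all entries are in $\{0,1/2,1\}$ and $q=1/2$.*

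*Proof.* (1) We use variable elimination to compute a network $B'$ with $O(k+1)$ nodes and a rational $\mu>0$ such that $\Pr(B)=\mu\Pr(B')$.

Place a Boolean variable on each arc. Give each node $u$ the following table on its incident arcs:

$$\varphi_u=\sum_{a}\Pr(u=a\mid\text{values on the incoming arcs})\cdot[\text{all outgoing arcs carry }a].$$

Here $a$ ranges over $\{0,1\}$, except that $a=1$ for $u=v$. Then $\Pr(B)$ is the sum of $\prod_u\varphi_u$ over all assignments to the arcs.

As long as some table has one or two arcs, multiply it with a neighboring table and sum over all the arcs they share. The new table has at most three arcs. Its entries have polynomial length, since they are sums of at most exponentially many products of original entries.

The cycle rank, that is, the number of edges minus the number of vertices plus the number of components, is initially at most $3k$ and never increases. At the end we have constants, which we multiply into one table, and a 3-regular multigraph. If this multigraph has $V$ vertices, its cycle rank is at least $V/2$. So $V\le6k$.

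Scale each table by a positive factor so that its entries lie in $[0,1]$. Take a fair coin for each remaining arc, and for each table entry a coin with that bias. The circuit of $B'$ accepts if, in every table, the coin of the entry selected by the arcs is $1$. This network has the required properties.

For positivity, replace every entry of $B'$ strictly between $0$ and $1$ by $1/2$. For the other two problems, apply Theorems 5 and 6 to $(B',q/\mu)$. In each small network, the set of all nodes serves as the loop cutset.

(2) We transform the dyadic instances with circuit networks from Theorems 3 and 4. We may assume $0\le q\le1$. Let a new fair coin select between the output of $B$ and a new coin of bias $1-q$. The resulting circuit network $B''$ has $O(n)$ nodes and probability $\frac12+\frac12(\Pr(B)-q)$. So we can use the threshold $1/2$.

Next, replace each coin whose bias has the binary expansion $0.a_1\dots a_j$ by a path $u_j\to\dots\to u_1$, where $u_1$ takes the place of the coin. Put

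$$\Pr(u_j=1)=\frac{a_j}2,\qquad\Pr(u_i=1\mid u_{i+1}=y)=\frac{a_i+y}2.$$

Then $\Pr(u_1=1)=0.a_1\dots a_j$. All entries are now in $\{0,1/2,1\}$, and the maximum degree is still three. The nodes of $B''$ form a loop cutset of size $O(n)$. A compression of size polynomial in the cutset size would thus give one of size polynomial in $n$ for the original instances, and Theorems 3 and 4 apply. ∎

## 8 Conclusion

Unless PP ⊆ AM, no parameter that is polynomially bounded in the number of nodes yields a polynomial kernel for threshold inference, even with randomization. Under the stated assumptions, the three questions $\Pr(B)>0$, $\Pr(B)=q$ and $\Pr(B)>q$ on networks of maximum degree three call for three different kinds of preprocessing: deterministic, randomized, and Turing.

Our lower bounds concern exact comparisons, for problems that are not known to lie in NP. They do not affect approximation within a fixed additive error, which sampling achieves. They also do not decide whether the problems studied by Szeider (2011) have polynomial Turing kernels.

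The Turing kernel of Theorem 6 asks a number of queries that grows with the precision $b$. We leave open whether a randomized adaptive procedure can decide threshold inference with queries whose total length is polynomial in $n$.

## References

Babai, L., and Moran, S. 1988. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *J. Comput. Syst. Sci.* 36(2).

Bentert, M.; van Bevern, R.; Fluschnik, T.; Nichterlein, A.; and Niedermeier, R. 2023. Polynomial-time data reduction for weighted problems beyond additive goal functions. *Discrete Appl. Math.* 328. arXiv:1910.00277.

Bodlaender, H. L.; Downey, R. G.; Fellows, M. R.; and Hermelin, D. 2009. On problems without polynomial kernels. *J. Comput. Syst. Sci.* 75(8).

Boppana, R. B.; Håstad, J.; and Zachos, S. 1987. Does co-NP have short interactive proofs? *Inf. Process. Lett.* 25(2).

Cai, J.-Y., and Hemachandra, L. A. 1991. A note on enumerative counting. *Inf. Process. Lett.* 38(4).

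Córdoba, A. 1977. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99(1).

Dell, H. 2016. AND-compression of NP-complete problems: streamlined proof and minor observations. *Algorithmica* 75(2).

Drucker, A. 2015. New limits to classical and quantum instance compression. *SIAM J. Comput.* 44(5).

Etscheid, M.; Kratsch, S.; Mnich, M.; and Röglin, H. 2017. Polynomial kernels for weighted problems. *J. Comput. Syst. Sci.* 84.

Fomin, F. V., and Golovach, P. A. 2026. Kernelization lower bounds under NP ≠ coNP. arXiv:2612.25558.

Fortnow, L., and Santhanam, R. 2011. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77(1).

Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7(1).

Gaspers, S., and Szeider, S. 2014. Guarantees and limits of preprocessing in constraint satisfaction and reasoning. *Artif. Intell.* 216.

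Goldwasser, S., and Sipser, M. 1986. Private coins versus public coins in interactive proof systems. In *STOC 1986*.

Harnik, D., and Naor, M. 2010. On the compressibility of NP instances and cryptographic applications. *SIAM J. Comput.* 39(5).

Jansen, B. M. P.; Roy, S. K.; and Włodarczyk, M. 2021. On the hardness of compressing weights. In *MFCS 2021*. arXiv:2107.02554.

Kratsch, S. 2014. Co-nondeterminism in compositions: a kernelization lower bound for a Ramsey-type problem. *ACM Trans. Algorithms* 10(4).

Lokshtanov, D.; Misra, P.; Saurabh, S.; and Zehavi, M. 2024. Kernelization of counting problems. In *ITCS 2024*. arXiv:2308.02188.

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *J. ACM* 39(4).

Miltersen, P. B.; Nisan, N.; Safra, S.; and Wigderson, A. 1998. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57(1).

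Sahai, A., and Vadhan, S. 2003. A complete problem for statistical zero knowledge. *J. ACM* 50(2).

Szeider, S. 2011. Limits of preprocessing. In *AAAI 2011*. arXiv:1104.5566.

Valiant, L. G. 1979. The complexity of computing the permanent. *Theor. Comput. Sci.* 8(2).

Williams, R. 2016. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. In *CCC 2016*. arXiv:1601.04743.
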